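# ON THE NUMBER OF LINEAR SOLVES NEEDED BY DETERMINISTIC METHODS FOR SPLIT EQUALITY PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized projection onto a constraint subspace $\{Ax=By\}$, and the inverse duality mapping of such a subspace, are usually computed through a sequence of linear problems. We determine how many are needed by deterministic methods that access the subspace only through exact linear solves, with arbitrary positive definite forms and right-hand sides chosen adaptively. In $\ell_p^m$, $1\le p\le\infty$, the best approximation factor after $N$ solves is $\max\{1,m^\theta/N^{1+\theta}\}$ up to absolute constants, where $\theta=|1/2-1/p|$. A constant factor therefore costs on the order of $m^{(p-2)/(3p-2)}$ solves for $p\ge2$, and $m^{1/3}$ for $p=1,\infty$. Thus the exponents of known reweighted least squares algorithms are optimal in this model. In the same model, halving the duality gap of a linear program from a central point costs on the order of $\sqrt m$ solves, which is the classical interior-point bound. Finally, a bounded number of solves guarantees a bounded factor on all finite-dimensional subspaces of a Banach space if and only if the space is isomorphic to a Hilbert space.

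**Keywords.** Split equality problem; Duality mapping; Reweighted least squares; Interior-point method; Lower bound.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Banach spaces, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear mappings. A *split equality problem*, in the sense of Moudafi [18], asks for a point of the subspace

$$V=\{(x,y):Ax=By\}\subset E:=E_1\times E_2$$

whose components satisfy further conditions. In 2020, Chidume and Adamu [5] studied equilibrium and fixed point conditions in $p$-uniformly convex and uniformly smooth spaces, in order to reach $L_p$, $\ell_p$ and Sobolev spaces with $p>2$. Their iteration uses the inverse duality mapping $J_p^{-1}$ and Alber's generalized projection [2] as elementary operations. They give formulas for $J_p^{-1}$ in $\ell_p$ and $L_p$, but not in Sobolev spaces. These are subspaces of $L_p$-spaces, and evaluating $J_p^{-1}$ there means solving a nonlinear boundary value problem.

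Projecting onto a subspace $V$ and inverting its duality mapping both reduce to the following problem, for a given $c\in E^*$ (see Section 2.1):

$$\text{find a maximizer in}\quad \nu(V):=\max\{c(v):v\in V,\ \|v\|\le1\}.\tag{1.1}$$

In a Hilbert space this takes one linear solve. In other spaces one solves a sequence of linear problems, as in Newton's method, reweighted least squares or the Kačanov iteration [10]. The length of this sequence measures the price of leaving $p=2$.

Upper bounds in $\ell_p^m$ have a long history. In 2011, Christiano *et al.* [7] approximated maximum flows with about $m^{1/3}$ weighted least squares solves. Chin *et al.* [6] and Ene and Vladu [11] obtained this exponent for $\ell_1$ and $\ell_\infty$ regression problems. In 2018, Bubeck *et al.* [4] obtained the exponent $\theta=|1/2-1/p|$ for $1<p<\infty$. In 2019, Adil *et al.* [1] reduced it to

$$\gamma=\frac{\theta}{1+\theta}=\frac{|p-2|}{2p+|p-2|}.$$

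For linear programs with $m$ inequalities, Renegar [20] showed in 1988 that $O(\sqrt m)$ solves reduce the gap by a constant factor.

The lower bounds on such iteration counts that we know concern particular algorithms or families of interior-point methods (see, e.g., [3, 9, 21]). Lower bounds for all algorithms are known when the unit of cost is a matrix-vector product. The closest are those of Nemirovsky [19] for linear equations and of Kornowski and Shamir [15] for matrix games; see [14] for nearly matching algorithms and [23] for randomized methods. They do not apply when a method may invert a newly weighted system at unit cost, as it may here.

**Setting 1.**

1. The real Banach space $E$ and the functional $c\in E^*$ are known. The finite-dimensional subspace $V\subset E$ is unknown.
2. A *query* is a pair $(b,g)$. Here $g$ is a linear functional on $E$, and $b$ is a bilinear form, not necessarily symmetric, that is *positive*: $b(x,x)>0$ for $x\ne0$.
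3. The *answer* is the unique $x\in V$ such that $b(x,v)=g(v)$ for all $v\in V$. Obtaining it counts as one *linear solve*.
4. A *method* chooses each query, and its output, as an arbitrary deterministic function of the previous answers. All other computation is free.

**Remark 1.1.** Setting 1 allows any rule for the weights, any barrier, higher-order corrections, acceleration, and exact optimization over the span of all previous answers. It does not cover randomized methods, or methods that read the entries or leverage scores of a constraint matrix. Such additional tools underlie the bounds in terms of rank in [13, 16].

We prove three results in this setting.

- In $\ell_p^m$, $1\le p\le\infty$, the best approximation factor for (1.1) after $N$ solves is $\max\{1,m^\theta N^{-1-\theta}\}$, up to absolute constants. In particular, the exponent $\gamma$ is optimal (Theorem 3.1).
- When the norm constraint is replaced by $m$ sign constraints, halving the duality gap from a point of the central path needs at least $\sqrt m/482$ solves (Theorem 3.2).
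- A fixed number of solves guarantees a finite factor exactly when $E$ is isomorphic to a Hilbert space (Theorem 3.3).

The lower bounds are the main contribution, and all three come from one construction. We also prove the upper bound in Theorem 3.1, so that the estimate holds for every $N$ without logarithms or constants depending on $p$. No result of [5] is used.

## 2. Preliminaries

We write $\ell_p^m=(\mathbb R^m,\|\cdot\|_p)$ and $1/p+1/q=1$. The unit vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. The symbols $\langle\cdot,\cdot\rangle$ and $\perp$ refer to the standard inner product. In $\mathbb R^m$ a query is a pair $(M,g)$ with $b(x,v)=\langle Mx,v\rangle$, and its answer is characterized by

$$x\in V,\qquad g-Mx\in V^\perp .$$

For symmetric positive definite $M$, put $\|x\|_M=\langle Mx,x\rangle^{1/2}$.

**Definition 2.1.** A method *guarantees the factor* $\kappa\ge1$ if, for every $V$, it returns $x\in V$ with $\|x\|\le1$ and $\kappa\,c(x)\ge\nu(V)$. We let $\kappa_N(E)\in[1,\infty]$ be the infimum of the factors that can be guaranteed, for every $c\in E^*$, with at most $N$ solves.

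**Definition 2.2.** Vectors $u,w$ are *$b$-orthogonal* if $b(u,w)=b(w,u)=0$. The pair $(u,w)$ is *admissible for* $b$ if, in addition, $u\ne0$ and $b(w,w)\le b(u,u)$.

We need two facts about subspaces of small codimension. The first is related to the theorem of Figiel and Johnson [12] that large subspaces of $\ell_\infty^n$ are far from Euclidean. The device of freezing large coordinates, used here and in Theorem 3.2, is familiar from discrepancy theory (see, e.g., [17]).

**Lemma 2.1.** *Let $n\ge16$, let $S\subset\mathbb R^n$ be a subspace of codimension at most $n/4$, and let $b$ be a positive form. There is an admissible pair $(u,w)$ in $S$ such that $\|u\|_\infty\le3$ and*

$$\|\xi u+\zeta w\|_\infty\ge\frac{\sqrt n}{152}\,|\zeta|,\qquad\forall\,\xi,\zeta\in\mathbb R.$$

*Proof.* Put $k=\lfloor n/16\rfloor\ge n/32$. We construct orthonormal, pairwise $b$-orthogonal vectors $d_1,\dots,d_{k+1}\in S$ with $\|d_j\|_\infty\ge1/\sqrt2$, whose partial sums $z_j$ satisfy $\|z_j\|_\infty\le2$.

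Suppose that $j\le k$ vectors have been chosen. Since $\|z_j\|_2^2=j$, at most $j$ coordinates satisfy $|z_j(i)|>1$. Consider the vectors of $S$ that vanish at these coordinates and are both orthogonal and $b$-orthogonal to $d_1,\dots,d_j$. They form a subspace of codimension at most $n/4+4j\le n/2$. Its orthogonal projection $P$ has trace at least $n/2$, so $P_{ii}\ge1/2$ for some $i$. Take $d_{j+1}=Pe_i/\|Pe_i\|_2$. Then $d_{j+1}(i)=\sqrt{P_{ii}}\ge1/\sqrt2$ and $\|z_{j+1}\|_\infty\le2$.

Let $d$ be one of these $k+1$ vectors with least $b(d,d)$, and set

$$u=z_{k+1}-d,\qquad w=\sqrt k\,d.$$

This pair is admissible, and $\|u\|_\infty\le3$. If $z=\xi u+\zeta w$, then $k\xi^2\le\|z\|_2^2\le n\|z\|_\infty^2$, so $|\xi|\le6\|z\|_\infty$. Consequently,

$$|\zeta|\sqrt n/8\le\|\zeta w\|_\infty\le\|z\|_\infty+3|\xi|\le19\|z\|_\infty.\qquad\square$$

The proof of the second fact uses the reweighting idea of Cohen *et al.* [8].

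**Lemma 2.2.** *Let $F$ be a finite set, let $S\subset\mathbb R^F$ be a subspace of codimension at most $k$, and let $\tau|F|>k$. There are $s\in F$ and $r\in\mathbb R^F$ such that*

$$e_s-r\in S,\qquad\|r\|_\infty\le\tau,\qquad\|r\|_2^2\le\tau.$$

*Proof.* Write $S=\{v:\sum_iv_iz_i=0\}$ with $z_i\in\mathbb R^k$. For $\delta>0$, minimize

$$\log\det G-\tau\sum_i\log\omega_i,\qquad G=\delta I+\sum_i\omega_iz_iz_i^{T},$$

over $\omega\in(0,1]^F$. The minimum exists, since the function tends to infinity when some $\omega_i$ tends to zero.

At a minimizer, put $l_i=\omega_iz_i^TG^{-1}z_i$. The derivative with respect to $\log\omega_i$ is $l_i-\tau$. Hence $l_i\le\tau$, with equality if $\omega_i<1$. Since $\sum_il_i\le k<\tau|F|$, there is $s$ with $\omega_s=1$.

Set $r_i=\omega_iz_i^TG^{-1}z_s$. The Cauchy–Schwarz inequality gives $|r_i|\le(\omega_il_il_s)^{1/2}\le\tau$. Also,

$$\|r\|_2^2\le\sum_i\omega_i(z_i^TG^{-1}z_s)^2\le z_s^TG^{-1}z_s\le\tau.$$

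Finally, $z_s-\sum_ir_iz_i=\delta G^{-1}z_s$, and the squared norm of this vector is at most $\delta\tau$. Let $\delta\to0$ along a sequence on which $s$ is constant and $r$ converges. $\square$

### 2.1. The standard operations in terms of Setting 1

Every subspace of $\ell_p^m=\ell_p^{m_1}\oplus_p\ell_p^{m_2}$ is the kernel of a matrix $[A,-B]$, and so is a split equality constraint.

Let $E$ be smooth and strictly convex, let $1<p<\infty$, and let $J_p$ be the derivative of $\|\cdot\|^p/p$. The minimizer of $\|v\|^p-p\,c(v)$ over $V$ is $\nu(V)^{1/(p-1)}$ times a maximizer in (1.1). This minimizer is the value at $c|_V$ of the inverse duality mapping of $V$. When $c=J_pz$, it is also the generalized projection of $z$ onto $V$, with exponent $p$.

If $\nu(V)>0$, then (1.1) is equivalent to the regression problem

$$\min\{\|v\|:v\in V,\ c(v)=1\}=1/\nu(V).$$

A weighted least squares problem on this affine set costs at most two solves, one of them with right-hand side $c$. Our lower bounds therefore apply to this formulation as well, up to a factor of two in the number of solves.

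## 3. Main results

We begin with the construction behind the lower bounds. It is a resisting oracle in the tradition of [19]. Its feature is that each link of a chain is balanced against the form that has just been submitted. The later links then have no effect on the exact answer.

Fix a method, which we may assume makes exactly $N$ queries, and a vector $h_0\in E$. Put $X_0=\{0\}$. Suppose that the answers $x_1,\dots,x_{t-1}$ have been given and the method submits $(b_t,g_t)$. Let $Z_t$ consist of all $z\in E$ such that

$$\begin{aligned}&b_j(x_j,z)=g_j(z),&&\forall\,j<t,\\&g_t(z)=0,\quad b_t(y,z)=0,&&\forall\,y\in X_{t-1}+\mathbb Rh_{t-1}.\end{aligned}\tag{3.1}$$

Choose in $Z_t$ any pair $(u_t,w_t)$ that is admissible for $b_t$, and define

$$\begin{aligned}\lambda_t&=\frac{b_t(u_t,u_t)}{b_t(u_t,u_t)+b_t(w_t,w_t)}\in[\tfrac12,1],&a_t&=\lambda_t(u_t-w_t),\\h_t&=u_t-a_t,&X_t&=X_{t-1}+\mathbb R(h_{t-1}+a_t).\end{aligned}\tag{3.2}$$

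Give the method the answer $x_t$ computed on $X_t$. Since $\dim X_{t-1}\le t-1$, the subspace $Z_t$ has codimension at most $2t$.

**Lemma 3.1.** *Suppose that admissible pairs have been chosen in this way for $t=1,\dots,N$. Put $V_0=X_N$ and $V_1=X_N+\mathbb Rh_N$. Then:*

(i) *the method receives the same answers on $V_0$ and on $V_1$;*

(ii) *$h_0+u_1+\dots+u_N\in V_1$;*

(iii) *every $v\in V_0$ can be written, with real $\alpha_1,\dots,\alpha_N$ and $\alpha_{N+1}=0$, as*

$$v=\alpha_1h_0+\sum_{t=1}^N\big[\alpha_{t+1}u_t+\lambda_t(\alpha_t-\alpha_{t+1})(u_t-w_t)\big].\tag{3.3}$$

*Proof.* We have $h_t=(1-\lambda_t)u_t+\lambda_tw_t\in Z_t$, and

$$b_t(a_t,h_t)=\lambda_t\big[(1-\lambda_t)b_t(u_t,u_t)-\lambda_tb_t(w_t,w_t)\big]=0.\tag{3.4}$$

Consider the residual functional $g_t-b_t(x_t,\cdot)$. It vanishes on $X_t$ by the definition of $x_t$. It vanishes at $h_t$ by (3.1) and (3.4), because $x_t\in X_{t-1}+\mathbb Rh_{t-1}+\mathbb Ra_t$. It vanishes at $u_j$ and $w_j$ for $j>t$, by the first line of (3.1) at step $j$. Hence it vanishes on $V_1$.

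Since $x_t\in V_0\subset V_1$, the vector $x_t$ is the answer to $(b_t,g_t)$ on both subspaces. The method is deterministic, so (i) follows by induction on $t$.

For (ii), add $h_N$ to $\sum_t(h_{t-1}+a_t)$. For (iii), expand $\sum_t\alpha_t(h_{t-1}+a_t)$. $\square$

Next we describe the algorithm that gives the matching upper bound.

**Setting 2.**

1. $E=\ell_p^m$ and $\theta=|1/2-1/p|$.
2. $X\subset V$ is the span of the answers obtained so far, and $Y\subset V^\perp$ is the span of their residuals $g-Mx$. Thus $\nu(X)\le\nu(V)\le\nu(Y^\perp)$, and both bounds are known to the method.
3. Numbers $a>0$ and $\rho>1$ are given, and
$$\beta=\max\{4,\rho-1\},\quad\sigma=\frac{\rho-1}{\beta},\quad T=\Big(\frac{m^\theta}{\beta}\Big)^{1/(1+\theta)},\quad\varphi=T^{-1/2-\theta}.$$
4. $\Psi(f)=\sum_i\psi(f_i/\varphi)$, where $\psi(s)=|s|-\log(1+|s|)$.

**Algorithm 3.1.** For $p\ge2$, repeat the following step, stopping as soon as $K$ or $L$ is empty:

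$$\begin{cases}K=\{x\in Y^\perp:\|x\|_p\le1,\ \langle c/a,x\rangle\ge\rho\},\\L=\{f:\|f\|_q\le1,\ c/a-f\perp X\},\\\bar x=\operatorname{argmin}_K\|\cdot\|_2,\qquad\bar f=\operatorname{argmin}_L\Psi,\\D=\operatorname{diag}(\varphi+|\bar f_i|),\qquad M=(\sigma/\beta)D^2,\\\text{submit }(M,\ M\bar x+c/a-\bar f)\text{ and update }X,Y.\end{cases}$$

For $p<2$, let $\bar x$ minimize $\Psi$ on $K$, let $\bar f$ minimize $\|\cdot\|_2$ on $L$, and take $D=\operatorname{diag}(\varphi+|\bar x_i|)$ and $M^{-1}=(\sigma/\beta)D^2$.

**Lemma 3.2.** *Algorithm 3.1 stops after at most $1+12T/\sigma^2$ solves. At that point $\nu(X)>a$ or $\nu(Y^\perp)<\rho a$.*

*Proof.* If $K$ is empty, then $\nu(Y^\perp)<\rho a$. If $L$ is empty, then $\nu(X)>a$ by the Hahn–Banach theorem.

To count the solves, scale $c$ so that $a=1$. The sets $K$ and $L$ are compact and convex, and they decrease. Consider a solve after which both remain nonempty. Let $v$ be its answer, $y$ its residual, and $x,f$ the new minimizers. Since $y\perp x$, $y\perp v$ and $c-f\perp v$,

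$$\langle c-f-y,\,x-v\rangle=\langle c-f,x\rangle\ge\rho-1.$$

The choice of the query gives

$$(c-f-y)+M(x-v)=M(x-\bar x)-(f-\bar f).$$

Using $4\langle z',z\rangle\le\|z'+Mz\|_{M^{-1}}^2$, we obtain

$$2\sqrt{\rho-1}\le\|x-\bar x\|_M+\|f-\bar f\|_{M^{-1}}.\tag{3.5}$$

Let $p\ge2$. By (3.5), either $\|D(x-\bar x)\|_2\ge\beta$ or $\|D^{-1}(f-\bar f)\|_2\ge\sigma$.

In the first case, Hölder's inequality gives $\beta\le2+\varphi\|x-\bar x\|_2$. The minimality of $\bar x$ then implies

$$\|x\|_2^2-\|\bar x\|_2^2\ge\|x-\bar x\|_2^2\ge\beta^2/(4\varphi^2).$$

Since $\|\cdot\|_2\le m^\theta$ on $K$, this case occurs at most $4\varphi^2m^{2\theta}/\beta^2=4T$ times.

In the second case, put $z=D^{-1}(f-\bar f)$. Since $\psi''(s)=(1+|s|)^{-2}$ and $\sigma\le1$, we have for $0\le s\le1$

$$\frac{d^2}{ds^2}\Psi\big(\bar f+s(f-\bar f)\big)\ge\sum_i\frac{z_i^2}{(1+|z_i|)^2}\ge\frac{\|z\|_2^2}{(1+\|z\|_2)^2}\ge\frac{\sigma^2}4.$$

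The first derivative at $s=0$ is nonnegative by the minimality of $\bar f$. Thus $\Psi(f)\ge\Psi(\bar f)+\sigma^2/8$. Moreover, $0\le\psi(s)\le\min\{|s|,s^2\}\le|s|^q$ and $1/q=1/2+\theta$, so $0\le\Psi\le\varphi^{-q}=T$ on $L$. This case therefore occurs at most $8T/\sigma^2$ times.

Adding the final solve proves the bound. For $p<2$, interchange $(x,K,p,M)$ and $(f,L,q,M^{-1})$ in the argument following (3.5). $\square$

**Theorem 3.1.** *Let $1\le p\le\infty$, $\theta=|1/2-1/p|$, $m,N\ge1$ and $\Lambda=\max\{1,m^\theta N^{-1-\theta}\}$. For the deterministic methods of Setting 1,*

$$\Lambda/3000\le\kappa_N(\ell_p^m)\le3000\,\Lambda.$$

*For every $\kappa>1$, the least number of solves with which the factor $\kappa$ can be guaranteed for all $c$ lies between $m^\gamma/(3000\kappa)$ and $C(\kappa)m^\gamma$, where $\gamma=\theta/(1+\theta)$ and $C(\kappa)$ depends only on $\kappa$. The upper bounds use only diagonal forms.*

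*Proof.* The proof has five steps. For the lower bound we take $c=e_1$. If a method receives the same answers on two nested subspaces, its common output must lie in the smaller one. So it suffices to find such a pair whose values of $\nu$ have a large ratio.

**Step 1.** *Construction of the chain.*

If $m<32N^2$, then $\Lambda<6$ and the lower bound is trivial. Assume $m\ge32N^2$, and put

$$n=\lfloor(m-1)/N\rfloor\ge m/(2N)\ge16N.$$

Choose disjoint sets $I_1,\dots,I_N\subset\{2,\dots,m\}$ of size $n$, and let $h_0$ be a multiple of $e_1$. The subspace $Z_t\cap\mathbb R^{I_t}$ has codimension at most $2N\le n/4$ in $\mathbb R^{I_t}$. We choose $(u_t,w_t)$ in it by Lemma 2.1.

Let $v\in V_0$ be written as in (3.3). Since $\lambda_t\ge1/2$, its restriction to $I_t$ has supremum norm at least $|\alpha_t-\alpha_{t+1}|\sqrt n/304$. Also, $\sum_t|\alpha_t-\alpha_{t+1}|\ge|\alpha_1|$. For $2\le r\le\infty$, put $H_r=\sqrt n\,N^{1/r-1}/304$. By Hölder's inequality and $n\ge m/(2N)$,

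$$\|v-\alpha_1h_0\|_r\ge H_r|\alpha_1|,\qquad\frac{H_r}{m^{1/r}}\ge\frac{(m/N)^{1/2-1/r}}{430\,N}.\tag{3.6}$$

**Step 2.** *The lower bound for $p\ge2$.*

Take $h_0=e_1$. For $v\in V_0$ we have $c(v)=\alpha_1$ and $\|v\|_p\ge\|v-\alpha_1h_0\|_p$, so $\nu(V_0)\le1/H_p$. The vector in Lemma 3.1(ii) has first coordinate $1$ and supremum norm at most $3$. Hence $\nu(V_1)\ge1/(3m^{1/p})$. By (3.6), every factor guaranteed by the method is at least $m^\theta N^{-1-\theta}/1290$.

**Step 3.** *The lower bound for $p<2$.*

If $M$ defines a positive form, then so does $M^{-1}$. If $y$ is the answer to $(M^{-1},M^{-1}g)$ on $V$, then $M^{-1}(g-y)$ is the answer to $(M,g)$ on $V^\perp$. Thus the given method, run on $V^\perp$, is simulated by a method that makes $N$ solves on $V$.

Apply Step 1 to this simulation with $h_0=H_qe_1$. The given method then receives the same answers on $V_1^\perp\subset V_0^\perp$. For $v\in V_0$, (3.6) gives

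$$\|h_0-v\|_q\ge H_q\max\{|1-\alpha_1|,|\alpha_1|\}\ge H_q/2.$$

By Lemma 3.1(ii), $\operatorname{dist}_q(h_0,V_1)\le3m^{1/q}$. By duality, $\nu(V_i^\perp)=\operatorname{dist}_q(e_1,V_i)$. Every guaranteed factor is therefore at least

$$H_q/(6m^{1/q})\ge m^\theta N^{-1-\theta}/2580.$$

**Step 4.** *The upper bound.*

Let $c$ be arbitrary, and first submit $(I,c)$. If the answer $x$ is zero, then $\nu(V)=0$ and we return $0$. Otherwise $\nu(X)\ge\|x\|_2^2/\|x\|_p$ and $\nu(Y^\perp)\le\|x\|_q$. Hence

$$Q:=\nu(Y^\perp)/\nu(X)\le m^\theta.$$

At any time, a maximizer of $c$ on the unit ball of $X$ achieves the factor $Q$.

Suppose that $Q\le Q_j:=2^{-j}m^\theta$ and $Q_j\ge20$. Run Algorithm 3.1 with $a=2\nu(X)$ and $\rho=Q_j/4$. Either outcome in Lemma 3.2 gives $Q\le Q_{j+1}$. Here $\sigma=1$ and $\beta\ge Q_j/5$, so this stage costs at most $61\cdot2^{j/(1+\theta)}$ solves.

Summing the geometric series, we reach $Q\le\max\{20,Q_J\}$ with at most $104\cdot2^{J/(1+\theta)}$ solves in total. If $N\ge104$, take the largest $J$ for which this number is at most $N$. Then

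$$Q_J\le2\cdot104^{3/2}m^\theta N^{-1-\theta}\le3000\,\Lambda.$$

If $N<104$, the first solve already gives $Q\le3000\,\Lambda$.

**Step 5.** *A fixed factor $\kappa>1$.*

The lower bound yields $N\ge(m^\theta/(3000\kappa))^{1/(1+\theta)}\ge m^\gamma/(3000\kappa)$.

Conversely, Step 4 reaches $Q\le20$ with at most $104m^\gamma$ solves. Now run Algorithm 3.1 repeatedly with $\rho=\sqrt\kappa$ and $a=\sqrt\kappa\,\nu(X)$. Each run either gives $Q<\kappa$ or multiplies $\nu(X)$ by more than $\sqrt\kappa$. There are at most $1+2\log20/\log\kappa$ runs. Each costs at most $1+12m^\gamma/\sigma^2$ solves, and $\sigma$ depends only on $\kappa$. $\square$

We now replace the norm constraint by one-sided constraints. For a subspace $V\subset\mathbb R^m$, consider

$$\operatorname{val}(V)=\min\Big\{\sum_ix_i:\ x\in\mathbf 1+V,\ x\ge0\Big\}.\tag{3.7}$$

In the variable $x-\mathbf 1$, this is a split equality problem on translated orthants with a linear cost. Its dual maximizes $m-\sum_is_i$ over $s\in\mathbf 1+V^\perp$, $s\ge0$, and the duality gap is $\langle x,s\rangle$. The pair $(\mathbf 1,\mathbf 1)$ lies on the central path and has gap $m$. Every linear program in standard form, together with a point of its central path, takes this form after rescaling.

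**Theorem 3.2.** *Let $N\ge1$ and $121N\le\sqrt m$. For every deterministic method that makes $N$ linear solves, there are subspaces $V_0\subset V_1\subset\mathbb R^m$ on which it receives the same answers, such that*

$$\operatorname{val}(V_0)\ge m-120N\sqrt m,\qquad\operatorname{val}(V_1)\le121N\sqrt m.$$

*Consequently, a method that always returns a feasible point of (3.7) with cost at most $\operatorname{val}(V)+m/2$ needs at least $\sqrt m/482$ solves. This applies in particular to a method that halves the duality gap.*

*Proof.* Put

$$n=\lceil120N\sqrt m\,\rceil\le121N\sqrt m\le m,\qquad\tau=20N/n\le1/6,\qquad\eta=6\tau.$$

Fix a set $I$ of $n$ coordinates. Let $h_0$ equal $0$ on $I$ and $-\eta$ outside $I$.

**Step 1.** *Choice of the admissible pairs.*

We choose vectors supported in $I$ of the form

$$u_t=e_{s_t}-r_t,\qquad w_t=e_{s_t'}-r_t',$$

where $r_t,r_t'$ satisfy the bounds of Lemma 2.2. Then $\|w_t\|_2\ge1-\tau$, so $\mu_t:=1/(\lambda_t\|w_t\|_2^2)$ belongs to $(0,3]$. Define

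$$R_t=\sum_{j\le t}r_j,\qquad R_t'=\sum_{j\le t}\mu_jr_j'.$$

We maintain, for both $R=R_t$ and $R=R_t'$, the bounds

$$\|R\|_\infty\le6\tau,\qquad\|R\|_2^2\le27\tau t.\tag{3.8}$$

They hold for $t=0$. Assume that they hold for $t-1$, and let

$$F=\{i\in I:|R_{t-1}(i)|\le3\tau,\ |R_{t-1}'(i)|\le3\tau\}.$$

By (3.8), $|I\setminus F|\le6N/\tau=0.3n$. Hence $\tau|F|\ge14N$.

Let $S$ consist of the vectors in $Z_t\cap\mathbb R^F$ that are orthogonal to $\mathbf 1$, $R_{t-1}$, $R_{t-1}'$ and all earlier $u_j,w_j$. Use Lemma 2.2 to choose a vector of $S$. Use it again to choose a second vector of $S$, both orthogonal and $b_t$-orthogonal to the first. Each application involves at most $4t+4\le8N$ linear conditions, so both are possible. Call the one with the larger value of $b_t(z,z)$ $u_t$, and the other $w_t$, breaking a tie arbitrarily. The pair is admissible.

Each of the two sums now changes from $R$ to $R+\mu r$, where $0<\mu\le3$, $r\in\mathbb R^F$, $s\in F$ and $e_s-r\perp R$. Only coordinates in $F$ change, each by at most $3\tau$. This preserves the first bound in (3.8). Moreover, $\langle R,r\rangle=R(s)\le3\tau$, so

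$$\|R+\mu r\|_2^2\le\|R\|_2^2+18\tau+9\tau.$$

This completes the induction.

The $2N$ chosen vectors are mutually orthogonal, and each has coordinate sum zero. By (3.8), the following inequalities hold coordinatewise:

$$u:=\sum_tu_t\ge-\eta,\qquad f:=\sum_t\mu_tw_t\ge-\eta.\tag{3.9}$$

**Step 2.** *The value on $V_1$.*

By Lemma 3.1(ii) and (3.9), the point $\mathbf 1+(h_0+u)/\eta$ is feasible for $V_1$. It vanishes outside $I$ and has cost $n\le121N\sqrt m$.

**Step 3.** *The value on $V_0$.*

Let $v\in V_0$ satisfy $\mathbf 1+v\ge0$, and write it as in (3.3). Orthogonality and the choice of $\mu_t$ give

$$\langle f,v\rangle=-\sum_t(\alpha_t-\alpha_{t+1})=-\alpha_1.$$

Both $f$ and $v$ have sum zero over $I$. Therefore

$$0\le\sum_{i\in I}(f_i+\eta)(1+v_i)=-\alpha_1+\eta n.$$

It follows that

$$\sum_{i=1}^m(1+v_i)=m-\alpha_1\eta(m-n)\ge m-\eta^2nm=m-\frac{(120N)^2m}{n}\ge m-120N\sqrt m.$$

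The answers on $V_0$ and $V_1$ coincide by Lemma 3.1(i). The common output is feasible for $V_0$, so its error on $V_1$ is at least $m-241N\sqrt m$. This exceeds $m/2$ when $N<\sqrt m/482$. $\square$

**Remark 3.1.** Theorem 3.2 is sharp up to the constant. Started on the central path, the short-step primal-dual method multiplies the gap by $1-0.4/\sqrt m$ at each step [22, Chapter 5]. So it halves the gap in $\lceil2\sqrt m\,\rceil$ steps. Each step finds $\Delta x\in V$ and $\Delta s\in V^\perp$ with $s_i\Delta x_i+x_i\Delta s_i=d_i$, for a known vector $d$. This is one linear solve, with $M=\operatorname{diag}(s_i/x_i)$ and $g_i=d_i/x_i$.

Our last result shows that uniform convexity and uniform smoothness do not remove the dependence on dimension, except in Hilbertian spaces.

**Theorem 3.3.** *Let $E$ be a real Banach space. In Setting 1, $\kappa_N(E)<\infty$ for some $N$ if and only if $E$ is isomorphic to a Hilbert space.*

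*Proof.* Suppose that a Hilbert norm satisfies $|x|\le\|x\|\le d|x|$. Submit its inner product together with $g=c$. The answer $x$ satisfies $\nu(V)\le|x|$ and $c(x)=|x|^2$. Hence $\kappa_1(E)\le d$.

Now suppose that $E$ is not isomorphic to a Hilbert space.

**Step 1.** *Two observations.*

Let $b$ be positive. The quotient $b(x,x)/\|x\|^2$ cannot be bounded both above and away from zero on a subspace of finite codimension. Otherwise the closure of that subspace, and hence $E$, would be isomorphic to a Hilbert space. The intersection of two such subspaces has finite codimension. So either

- (a) the quotient is unbounded on every subspace of finite codimension, or
- (b) it has infimum zero on every such subspace.

We also use Mazur's classical argument. Given a finite-dimensional subspace $G$, choose finitely many functionals of norm one whose largest absolute value at each $y\in G$ is at least $\|y\|/2$. Let $G^\sharp$ be their common kernel. Then

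$$\max\{\|y\|,\|z\|\}\le3\|y+z\|,\qquad\forall\,y\in G,\ z\in G^\sharp.\tag{3.10}$$

**Step 2.** *Construction of the chain.*

Fix $c$ and $h_0$ with $\|h_0\|=c(h_0)=1$, a method making $N$ solves, and $H>0$. Along with $(u_t,w_t)$ we choose a functional $f_t$. At step $t$, put $G=\operatorname{span}\{h_0,u_j,w_j:j<t\}$ and

$$S=Z_t\cap\ker c\cap G^\sharp\cap\bigcap_{j<t}\ker f_j.$$

We choose $u_t,w_t\in S$ with $\|u_t\|=1$ and $\|w_t\|=H$. If $b_t$ satisfies (a), choose $w_t$ first; otherwise choose $u_t$ first. With $z$ denoting the first vector, require the second to be $b_t$-orthogonal to $z$ and to lie in $(\mathbb Rz)^\sharp$. These are finitely many linear conditions. By (a) or (b), we can therefore also arrange that $b_t(w_t,w_t)\le b_t(u_t,u_t)$.

Two applications of (3.10) give $\operatorname{dist}(w_t,G+\mathbb Ru_t)\ge H/9$. Choose $f_t$ of norm one that vanishes on $G+\mathbb Ru_t$ and satisfies $f_t(w_t)\ge H/9$.

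**Step 3.** *Comparison of the values.*

For $v$ as in (3.3),

$$\|v\|\ge|f_t(v)|\ge\frac H{18}|\alpha_t-\alpha_{t+1}|,\qquad t=1,\dots,N.$$

Since $c(v)=\alpha_1$, we get $\nu(V_0)\le18N/H$. By Lemma 3.1(ii), $\nu(V_1)\ge1/(N+1)$. As $H$ is arbitrary, the method guarantees no finite factor. $\square$

**Remark 3.2.** The lower bound of Theorem 3.1 passes to every space containing $\ell_p^m$ isometrically: restrict the queries to that copy and extend $c$. It therefore holds in every finite element subspace of a Sobolev space $W_p^k(\Omega)$, with the usual norm, that contains $m$ nonzero functions with disjoint supports. It concerns an unknown constraint subspace $V$. It does not give a lower bound for one fixed, fully known problem, such as the unconstrained $p$-Laplace equation.

**Remark 3.3.** The subspaces in Step 2 of Theorem 3.1 can be enlarged. Let $f$ be a norm-preserving extension of $c|_{V_0}$, and let $U$ be the common kernel of $f-c$ and the $N$ residual functionals. Then $U\supset V_0$ has codimension at most $N+1$. Adding any subspace of $U$ to both $V_0$ and $V_1$ preserves the answers, preserves $\nu(V_0)$, and does not decrease $\nu(V_1)$. So the hard subspaces may also have dimension about $m/2$.

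## 4. The conclusion

For deterministic methods that see the constraint $Ax=By$ only through linear solves, the cost of leaving Hilbert space is now determined in the three cases above. A constant-factor solution in $\ell_p^m$ takes on the order of $m^{|p-2|/(2p+|p-2|)}$ solves. Halving the gap under $m$ sign constraints takes on the order of $\sqrt m$. No bounded number suffices for all finite-dimensional subspaces of an infinite-dimensional $L_p$, $\ell_p$ or Sobolev space with $p\ne2$.

Any improvement of these exponents must therefore use randomization or further information about the constraint. We have not determined the randomized complexity, or the optimal dependence on the accuracy as the factor tends to one.

## References

[1] D. Adil, R. Kyng, R. Peng, S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, Proc. SODA, 2019.

[2] Y. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, 1996, 15-50.

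[3] X. Allamigeon, S. Gaubert, N. Vandame, No self-concordant barrier interior point method is strongly polynomial, Proc. STOC, 2022.

[4] S. Bubeck, M.B. Cohen, Y.T. Lee, Y. Li, An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time, Proc. STOC, 2018.

[5] C.E. Chidume, A. Adamu, On split generalized mixed equality equilibrium and split equality fixed point problems, Appl. Set-Valued Anal. Optim. 2 (2020), 273-283.

[6] H.H. Chin, A. Mądry, G.L. Miller, R. Peng, Runtime guarantees for regression problems, Proc. ITCS, 2013.

[7] P. Christiano, J.A. Kelner, A. Mądry, D.A. Spielman, S.-H. Teng, Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs, Proc. STOC, 2011.

[8] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, Proc. ITCS, 2015.

[9] A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Program. 113 (2008), 1-14.

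[10] L. Diening, M. Fornasier, R. Tomasi, M. Wank, A relaxed Kačanov iteration for the $p$-Poisson problem, Numer. Math. 145 (2020), 1-34.

[11] A. Ene, A. Vladu, Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares, Proc. ICML, 2019.

[12] T. Figiel, W.B. Johnson, Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant, Israel J. Math. 37 (1980), 92-112.

[13] A. Jambulapati, Y.P. Liu, A. Sidford, Improved iteration complexities for overconstrained $p$-norm regression, Proc. STOC, 2022.

[14] I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347, 2026.

[15] G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria, Proc. COLT, 2025.

[16] Y.T. Lee, A. Sidford, Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ iterations and faster algorithms for maximum flow, Proc. FOCS, 2014.

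[17] S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015), 1573-1582.

[18] A. Moudafi, Alternating CQ-algorithm for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014), 809-818.

[19] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153-175.

[20] J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, Math. Program. 40 (1988), 59-93.

[21] M.J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. 62 (1996), 233-252.

[22] S.J. Wright, Primal-Dual Interior-Point Methods, SIAM, Philadelphia, 1997.

[23] W. Wu, C. Fang, Randomized matvec lower bounds for simplex-based matrix games, arXiv:2610.02095, 2026.
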